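# Newton-Raphson methods for multi-agent convex optimization under asynchronous and lossy communications: optimal time and a sharp loss threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time random inactivity and packet losses cost in distributed second-order optimization. A hub minimizes the average of $N$ private convex costs with Lipschitz Hessians, and in each time slot it hears from each node with probability $q$. Let $K\propto\varepsilon^{-2/7}$ be the optimal number of slots for accuracy $\varepsilon$ on a perfect network. We prove that, in high dimension and up to logarithmic factors, the optimal time is $K(1+q_c/q)$, where $q_c=N^{-2/7}+1/K$. At high accuracy, all but a fraction $N^{-2/7}$ of the packets can therefore be lost at only logarithmic cost, and no algorithm tolerates more. The upper bound comes from a Newton-Raphson method that is near-optimal in communication rounds and in local evaluations simultaneously. The method also runs on any strongly connected directed network with bounded losses.

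## I. Introduction

In a large network, at any given moment many agents are asleep and many packets fail to arrive. One would like to know how much of the speed of Newton's method can be kept in these conditions.

One line of work establishes robustness. Carli, Notarstefano, Schenato and Varagnolo [1] proved that a version of Newton-Raphson consensus [2] is locally exponentially stable under asynchronous and lossy broadcasts, for a sufficiently small step size (see also [3]). Their simulations show that heavy losses slow the method without disrupting it. Globally convergent first-order methods for such networks appear in [4], [5]. These works analyze particular algorithms and do not identify the slowdown that is unavoidable.

A second line concerns speed with reliable information. If the Hessian is $M$-Lipschitz and a minimizer lies within distance $R$ of the initial point, the optimal number of second-order iterations is of order
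$$K:=(MR^3/\varepsilon)^{2/7},$$
see [9]–[12]. Decentralized Newton methods with global guarantees are studied in [6]–[8]. If each packet arrives with probability $q$, an optimal method that waits for all nodes at every iteration needs about $K/q$ slots.

A third line samples the local costs [13]. Tsedenov and Kovalev [14] use $O(N\log N+N^{6/7}K)$ evaluations under average smoothness and convexity. For individually smooth and convex costs, Zhang, Chen, Li and Zhang [15] use $\tilde O(N+N^{5/7}K)$ evaluations and prove a matching lower bound for zero-respecting methods. This is the closest earlier result. A count of evaluations does not determine the time on a network, however, because evaluations that depend on one another need different slots. Among first-order methods, mini-batch Katyusha [16] is optimal in both measures, and rounds with capped participation under Hessian similarity are studied in [17]. We know of no earlier second-order method shown to be near-optimal in both measures.

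Our first contribution is such a method: it uses $\tilde O(K)$ rounds and $\tilde O(N+N^{5/7}K)$ evaluations. With so few samples per round, the error in the sampled Hessian can exceed the regularization of the Newton step. Analyses based on the norm of this error, such as [18], then lose the optimal number of rounds. We overcome this with a matrix variance inequality that follows from convexity (Lemma A.2) and a finer analysis of the sampled step (Lemma A.4).

Our second contribution is the optimal time under random inactivity and losses, for every $q$ and up to logarithmic factors. The lower bound covers all randomized algorithms, with messages of unlimited size.

Several tools are borrowed: acceleration with damped momentum and a fixed radius [9], [12], [19], Hessian-corrected sampling [13], recursive regularization [20], robust mean estimation [21], and hidden-chain lower bounds [22], [23]. We claim no novelty for the evaluation count taken alone, nor for the scalar estimate behind it (Lemma A.1).

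Section II gives the model and Section III the algorithm. Section IV explains the exponents informally, and Section V states the results. The proofs are in the Appendix.

## II. Problem Formulation and Assumptions

*Problem formulation.* We consider
$$\min_{x\in\mathbb R^d} f(x),\qquad f:=\frac1N\sum_{i=1}^N f_i,\qquad N\ge2. \tag{1}$$
Each $f_i$ is convex and $\mathcal C^2$, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M|x-y|$. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Some minimizer $x^*$ satisfies $|x^*-x^o|\le R$, and $N,M,R,x^o$ are known. We assume no bound on gradients or Hessians, and no similarity between the costs.

Only node $i$ can access $f_i$. An *evaluation* returns $f_i,\nabla f_i,\nabla^2f_i$ at one point. An *$\varepsilon$-solution* is a point with $f(x)\le f(x^*)+\varepsilon$. We take $\varepsilon\le MR^3$, so that $K\ge1$.

*Assumptions.* We study two network models.

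**Assumption II.1 (Random contacts).** In each slot a hub broadcasts a message. Each node is *in contact* with probability $q\in(0,1]$, independently across nodes and slots. A node in contact hears the hub, and its reply is delivered. Nothing is received from the other nodes, either because they are asleep or because a packet is lost. Nodes communicate only with the hub, and each may perform up to $Q\ge2$ adaptive evaluations per slot.

Our upper bound uses only nodes in contact. Our lower bound holds even if the other nodes hear the hub and keep computing. Let $t^*(q)$ be the least $t$ such that, for some algorithm and every instance of (1), the hub outputs an $\varepsilon$-solution after $t$ slots with probability at least $2/3$.

**Assumption II.2 (Bounded asynchrony and losses, as in [1]).** The nodes form a strongly connected directed graph of diameter $D$. At each iteration one node broadcasts to its out-neighbors. Every node broadcasts in any $\tau+1$ consecutive iterations, and every edge has fewer than $L$ consecutive failures.

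The letters $C,c$ denote positive absolute constants. The notation $\tilde O$ hides a fixed power of
$$\ell:=\lceil C\log(2NdK/\delta)\rceil,$$
where $\delta\in(0,1)$ is the allowed failure probability and $C$ is sufficiently large.

## III. The Sampled Accelerated Newton-Raphson Algorithm

The hub obtains information through two kinds of *rounds*.

- A *full round* at $x$ returns $f(x),\nabla f(x),\nabla^2f(x)$. It uses $N$ evaluations.
- A *sampled round* at $x$, with anchor $w$ and size $b$, draws $b$ nodes independently and uniformly. It uses at most $2b$ evaluations and returns the sample averages of
$$\xi_i(x):=\nabla f_i(x)-\nabla f_i(w)-\nabla^2f_i(w)(x-w),\qquad E_i(x):=\nabla^2f_i(x)-\nabla^2f_i(w). \tag{2}$$

The pair (2) carries the same information as the increments $g_i-g_i^{\rm old}$ and $h_i-h_i^{\rm old}$ that a node injects in [1] when it moves from $w$ to $x$.

Every objective $G$ below is $f$ plus a convex quadratic known to the hub. After a full round at $w$, the hub knows the second-order Taylor polynomial of $G$ at $w$. Adding the averages of (2) to the derivatives of this polynomial gives unbiased estimates of $\nabla G(x)$ and $\nabla^2G(x)$. Every sampled round uses a fresh sample.

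The first procedure halves a bound $\Delta$ on the optimality gap of a $\mu$-strongly convex $G$. It takes an integer $T\ge1$ and two subroutines, Correct and Grad. Set
$$r:=\sqrt{2\Delta/\mu},\quad \rho:=rT^{-3/2},\quad \lambda_0:=\mu T^2/2,\quad \nu:=\lceil\log_2(2+800Mr/\mu)\rceil, \tag{3}$$
and $\Psi_{\lambda,y}:=G+\frac\lambda2|\cdot-y|^2$. Given $\lambda$ and $y$, call $p$ *accurate* if $|\nabla\Psi_{\lambda,y}(p)|\le\lambda\rho/8$. The task of Correct is to produce an accurate point, and that of Grad is to estimate $\nabla G$.

**Algorithm 1: Halve$(G,\mu,x_0,\Delta,T)$**

1. By a full round, obtain the second-order Taylor polynomial $P$ of $G$ at $x_0$.
2. Set $z_0=x_0$. For $k=0,\dots,24T-1$:
   - set $y\leftarrow(1-\frac1T)x_k+\frac1Tz_k$, $\ \lambda\leftarrow2^\nu\lambda_0$ and $p\leftarrow\arg\min\{P+\frac\lambda2|\cdot-y|^2\}$;
   - while $\lambda>\lambda_0$ and $|p-y|<\rho$, set $\lambda\leftarrow\lambda/2$ and then $p\leftarrow\mathrm{Correct}(\lambda,y,p)$;
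   - with $\gamma=\lambda_0/\lambda$, set $x_{k+1}=(1-\gamma)x_k+\gamma p$ and $z_{k+1}=z_k-\frac T\lambda\mathrm{Grad}(p)$.
3. Choose a candidate uniformly among $x_0,\dots,x_{24T-1}$.
4. Run steps 2–3 independently $\ell$ times. Using full rounds, return the point of least $G$ among $x_0$ and the candidates.

The second procedure reduces a gradient bound by a factor $16$. Its input is a $\bar\lambda$-strongly convex objective $\Phi$, a point $w$ with $|\nabla\Phi(w)|\le\bar g$, and a number $h$ with $\max\{1,M\bar g/\bar\lambda^2\}\le h\le N$.

**Algorithm 2: Reduce$(\Phi,\bar\lambda,w,\bar g,h)$**

1. Measure lengths in units of $\bar g/\bar\lambda$ and costs in units of $\bar g^2/\bar\lambda$. Then $\bar\lambda=\bar g=1$, and $h$ replaces $M$. Perform a full round at $w$.
2. Let $J$ be the least positive integer with $2^J\ge4096(J+1)^2h$. For a large absolute constant $C_1$, set
$$a:=\frac1{4096(J+1)^2},\qquad T:=\lceil10h^{2/7}\rceil,\qquad b:=\lceil C_1\ell h^{5/7}/a\rceil.$$
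All sampled rounds have anchor $w$ and size $b$.
3. Set $c_0=w$. For $j=0,\dots,J$, set
$$G_j:=\Phi+\sum_{l=0}^j\frac{a2^l}{2}|\cdot-c_l|^2,\qquad c_{j+1}:=\mathrm{Halve}(G_j,\,1+a2^j,\,c_j,\,2^{-j},\,T),$$
with the following subroutines.
   - Grad$(p)$ is the estimate of $\nabla G_j(p)$ from one sampled round.
   - Correct$(\lambda,y,p)$ uses $\ell$ sampled rounds to form $\ell$ estimates of $\nabla\Psi_{\lambda,y}(p)$. It selects one, $\hat g$, that lies within $\lambda\rho/48$ of more than half of them. One further sampled round gives an estimate $\hat H$ of $\nabla^2\Psi_{\lambda,y}(p)$. It returns $p-\hat H^{-1}\hat g$, or $p$ if this is undefined.
4. Using a full round, return $c_{J+1}-\nabla^2G_J(c_{J+1})^{-1}\nabla G_J(c_{J+1})$.

**Algorithm 3: main procedure**

1. Let $x$ minimize the second-order Taylor polynomial of $f$ at $x^o$ over $|x-x^o|\le R$. Set $\mu\leftarrow MR$.
2. While $\mu R^2>\varepsilon$:
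   - set $\mu\leftarrow\mu/2$ and $G:=f+\frac\mu2|\cdot-x^o|^2$;
   - for $\Delta=2\mu R^2$ and then $\Delta=\mu R^2$, set $x\leftarrow\mathrm{Halve}(G,\mu,x,\Delta,T)$, where
$$\kappa:=4Mr/\mu,\qquad T:=\lceil(\kappa/N)^{2/7}\rceil,\qquad h:=\max\{1,\kappa T^{-7/2}\}.$$
   Here Grad is exact and uses a full round, and $\mathrm{Correct}(\lambda,y,p):=\mathrm{Reduce}(\Psi_{\lambda,y},\lambda,p,2\lambda\rho,h)$.
3. Return $x$.

## IV. Informal description of the origin of the threshold

This section is motivation only, and the proofs do not rely on it.

### A. The two time scales

The outer iteration solves about $1+KN^{-2/7}$ subproblems, each with $h\le N$. The hub needs to hear from all the nodes only a polylogarithmic number of times per subproblem, and each such wait lasts about $1/q$ slots. In between it takes about $N^{2/7}$ Newton steps, each based on about $N^{5/7}$ replies. One slot supplies that many replies when $q\ge N^{-2/7}$.

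### B. The sampled Newton step

Take $h=N$ and $\mu\approx\Delta\approx1$. The inner steps have regularization $\lambda_0\approx N^{4/7}$ and tolerate a gradient error $\lambda_0\rho\approx N^{1/7}$. Convexity gives $\xi_i$ a variance of order $N$, so $b\approx N^{5/7}$ samples suffice for the gradient.

The Hessian error can have norm $N/\sqrt b\approx N^{1/14}\lambda_0$, which is too large. Convexity, however, ties this error to directions in which the true curvature is also large. Relative to the regularized Hessian, and along any Newton direction chosen independently of the sample, the error is only $N^{-2/21}$. The step succeeds because $2/21>1/14$.

### C. The obstruction

Two nodes can jointly hold a problem that takes $KN^{-2/7}$ alternating exchanges to solve. Each exchange requires a wait of about $1/q$ slots, and the other nodes cannot help.

## V. Theoretical analysis

**Theorem V.1 (Rounds and evaluations).** *Algorithm 3 returns an $\varepsilon$-solution with probability at least $1-\delta$. It uses $\tilde O(K)$ rounds and $\tilde O(N+N^{5/7}K)$ evaluations.*

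**Theorem V.2 (Optimal time).** *Let Assumption II.1 hold, and set $q_c:=N^{-2/7}+1/K$. In every dimension,*
$$t^*(q)\le\tilde O\big(K(1+q_c/q)\big).$$
*If $d\ge CK^3\log(2NQK/q)$, then*
$$t^*(q)\ge c\,K(1+q_c/q).$$

*Proof.* Theorem V.1 is proved in Appendices A–C, and Theorem V.2 in Appendices D–E. $\square$

Up to logarithmic factors, losses thus cost nothing for $q\ge q_c$, and cost a factor $q_c/q$ below this threshold. The algorithm does not use the value of $q$, and its messages contain $O(d^2)$ numbers. The case $q=1$ shows that the number of rounds in Theorem V.1 is near-optimal. The number of evaluations matches, up to logarithms, the lower bound of [15] for zero-respecting methods.

**Corollary V.3 (Directed networks).** *Let Assumption II.2 hold, and suppose that a root and a tree of shortest directed paths to it are given. With probability at least $1-\delta$, all nodes obtain an $\varepsilon$-solution within $\tilde O(DL(\tau+1)K)$ iterations, using $\tilde O(N+N^{5/7}K)$ evaluations in total.*

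*Proof.* Every edge delivers a packet in any $H:=L(\tau+1)$ consecutive iterations. The root acts as the hub and numbers its requests. Each request specifies the points and the sampled nodes with their multiplicities.

A node performs any requested evaluations once. It forms the sum over its subtree when it has received the sums of its children for that request. Each of its broadcasts repeats the latest request it knows and its latest completed sum.

A request reaches all nodes within $DH$ iterations. By induction on the depth, the total reaches the root within $DH$ more. Apply Theorem V.1 and flood the output. $\square$

**Remark V.4 (Strongly convex costs).** Suppose that the costs are $\mu$-strongly convex, as in [1], and that $R>\mu/M$. A run with $\varepsilon=\mu R^2/8$ halves the distance bound $R$. Restarting until $R\le\mu/M$ gives the upper bounds above with $K=(MR/\mu)^{2/7}$. From there, exact Newton steps converge quadratically.

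The lower bound also holds with this $K$, for accuracy $\mu R^2/8$. To see this, add $\frac\mu2|x-x^o|^2$ to the costs of a convex instance. A $(\mu R^2/8)$-solution of the new problem is a $(5\mu R^2/8)$-solution of the original one.

**Remark V.5 (Scope).** Unlike the scheme of [1], ours needs a coordinator, Lipschitz Hessians, and bounds on $M$ and $R$. The constants and logarithmic factors are large, and we make no claim about practical performance. The sharp threshold is proved only under Assumption II.1.

## VI. Conclusions

Under random contacts, the optimal time for distributed second-order convex optimization is $K(1+q_c/q)$ up to logarithmic factors. Newton-Raphson methods can therefore keep their optimal global rate while hearing from a vanishing fraction of the network at each step. Corresponding thresholds for leaderless multi-hop networks, and for unequal or correlated contacts, are not settled here.

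## Appendix

### A. Variance bounds from convexity

Fix the anchor $w$ and write $\beta_F(x):=F(x)-F(w)-\langle\nabla F(w),x-w\rangle$. Let $\mathbb E_i$ denote the average over the nodes. We use the Taylor remainder bounds $M|v|^2/2$ for gradients and $M|v|^3/6$ for values, where $v$ is the displacement.

**Lemma A.1.** *For every $x$, $\ \mathbb E_i|\xi_i(x)|^2\le4M|x-w|\,\beta_f(x)$.*

*Proof.* Put $v=x-w$ and
$$\phi(z):=f_i(x+z)-f_i(w+z)-\langle\nabla f_i(w+z),v\rangle.$$
Convexity gives $\phi\ge0$. The gradient
$$\nabla\phi(z)=\int_0^1\big[\nabla^2f_i(w+z+tv)-\nabla^2f_i(w+z)\big]v\,dt$$
is $2M|v|$-Lipschitz. A nonnegative function with a $\Lambda$-Lipschitz gradient satisfies $|\nabla\phi|^2\le2\Lambda\phi$, as one sees by taking a gradient step with step size $1/\Lambda$. Since $\nabla\phi(0)=\xi_i(x)$ and $\phi(0)=\beta_{f_i}(x)$, averaging over $i$ proves the claim. $\square$

**Lemma A.2.** *In the units of Algorithm 2, let $G$ be one of the $G_j$. For any $p$, set $s:=1+G(p)-\min G$ and $A:=\nabla^2G(p)$. Then*
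$$\|E_i(p)\|\le2h\sqrt s,\qquad \mathbb E_i|\xi_i(p)|^2\le16hs^{3/2}, \tag{4}$$
$$\mathbb E_i\,E_i(p)^2\preceq127h\sqrt s\,\big(A+sh^{2/3}I\big). \tag{5}$$

*Proof.* Halve never increases its objective, so $G_j(c_j)=G_{j-1}(c_j)\le G_{j-1}(c_{j-1})$ for $j\ge1$. Hence $\min G\le\Phi(w)$. Since $\Phi\le G$, $|\nabla\Phi(w)|\le1$ and $\Phi$ is $1$-strongly convex,
$$\tfrac12|p-w|^2\le\beta_\Phi(p)\le s-1+|p-w|\le s+\tfrac14|p-w|^2.$$
It follows that $|p-w|\le2\sqrt s$ and $\beta_f(p)\le\beta_\Phi(p)\le2s$. With Lemma A.1 this gives (4).

For (5), take any $v$ with $|v|=h^{-1/3}\le1$. Quadratic forms do not depend on the sign of $v$, so we may assume $\langle\nabla f(p)-\nabla f(w),v\rangle\le0$. Using $\nabla^2f(p)\preceq A$, we get
$$\beta_f(p+v)\le2s+\tfrac12v^\top Av+\tfrac16,\qquad |p+v-w|\le3\sqrt s.$$
Lemma A.1 at $p+v$ therefore gives
$$\mathbb E_i|\xi_i(p+v)|^2\le26hs^{3/2}+6h\sqrt s\,v^\top Av.$$
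By Taylor's formula, $E_i(p)v$ differs from $\xi_i(p+v)-\xi_i(p)$ by at most $h^{1/3}/2$. Thus
$$\mathbb E_i|E_i(p)v|^2\le3\Big(42hs^{3/2}+6h\sqrt s\,v^\top Av+\tfrac14h^{2/3}\Big)\le127h\sqrt s\,(s+v^\top Av).$$
Finally $s=sh^{2/3}|v|^2$, which proves (5). $\square$

### B. The accelerated iteration

**Lemma A.3.** *Let $G$ be $\mu$-strongly convex with an $M$-Lipschitz Hessian. Put $e:=G-\min G$ and assume $e(x_0)\le\Delta$. Suppose that the following hold for every $y$, whenever $\lambda\ge\lambda_0$ and*
$$e(p)\le99\Delta\lambda/\lambda_0. \tag{6}$$

*(i) If $|\nabla\Psi_{\lambda,y}(p)|\le2\lambda\rho$, then Correct$(\lambda,y,p)$ is accurate with probability at least $1-1/(144T\nu)$.*

*(ii) Grad$(p)$ has mean $\nabla G(p)$ and mean square error at most $(\lambda\rho/8)^2$.*

*Then Halve returns a point with $e\le\Delta/2$ with probability at least $1-2^{-\ell}$.*

*Proof.* It suffices to show that one candidate succeeds with probability at least $1/2$. Let $u$ minimize $G$ and define
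$$V_k:=e(x_k)+\tfrac\mu4|z_k-u|^2.$$
Strong convexity gives $|x_0-u|\le r$ and $V_0\le3\Delta/2$.

We analyze a modified run, in which any inaccurate output of Correct is replaced by the minimizer of $\Psi_{\lambda,y}$. Let $k^*$ be the first $k\le24T$ with $V_k>12\Delta$, or $24T$ if there is none.

*Step 1: the hypotheses apply before $k^*$.* For $k<k^*$ we have $|z_k-u|\le5r$. We show by induction that
$$|x_k-u|\le5r+k\rho/8\le8r. \tag{7}$$
Given (7), we have $|y-u|\le8r$.

The initial value $\lambda=2^\nu\lambda_0$ satisfies $\lambda\rho\ge400Mr^2$. For the initial $p$, monotonicity of $\nabla P$ and $|\nabla P(u)|\le Mr^2/2$ give
$$|p-u|\le|y-u|+|\nabla P(u)|/\lambda\le9r.$$
Hence $|p-x_0|\le10r$, and
$$|\nabla\Psi_{\lambda,y}(p)|=|\nabla G(p)-\nabla P(p)|\le50Mr^2\le\lambda\rho/8.$$
So the initial $p$ is accurate.

If $p$ is accurate for $2\lambda$ and $|p-y|<\rho$, then $|\nabla\Psi_{\lambda,y}(p)|\le\lambda\rho/4+\lambda\rho$. Thus every input of Correct or Grad satisfies $|\nabla\Psi_{\lambda,y}(p)|\le2\lambda\rho$. By strong convexity, $\Psi_{\lambda,y}(p)\le\Psi_{\lambda,y}(x_k)+2\lambda\rho^2$. Now $|x_k-y|\le13r/T$, $\ \lambda_0r^2/T^2=\Delta$ and $\lambda_0\rho^2=\Delta/T$. Therefore
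$$e(p)\le12\Delta+\big(\tfrac{169}2+2\big)\Delta\lambda/\lambda_0,$$
which implies (6).

The final $p$ is accurate, so monotonicity of $\nabla G$ gives $|p-u|\le|y-u|+\rho/8$. This proves (7) for $k+1$.

There are at most $24T\nu$ calls to Correct. By (i), the probability of any replacement before $k^*$ is at most $1/6$.

*Step 2: descent.* Let $k<k^*$, and condition on everything before the call to Grad. Put $g=\nabla G(p)$. Convexity gives
$$e(p)\le(1-\tfrac1T)e(x_k)+\langle g,p-y\rangle+\tfrac1T\langle g,z_k-u\rangle,$$
and $e(x_{k+1})\le(1-\gamma)e(x_k)+\gamma e(p)$. By (ii),
$$\tfrac\mu4\,\mathbb E|z_{k+1}-u|^2\le\tfrac\mu4|z_k-u|^2-\tfrac\gamma T\langle g,z_k-u\rangle+\tfrac{\lambda_0}2\Big(\frac{|g|^2}{\lambda^2}+\frac{\rho^2}{64}\Big).$$
Adding these inequalities and completing the square,
$$\mathbb EV_{k+1}\le V_k-\frac\gamma Te(x_k)+\frac{\lambda_0}2\Big(\Big|\frac g\lambda+p-y\Big|^2-|p-y|^2+\frac{\rho^2}{64}\Big).$$
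Accuracy bounds the first square by $\rho^2/64$. The while loop ends with $\gamma=1$ or $|p-y|\ge\rho$. Consequently
$$\mathbb EV_{k+1}\le V_k-\frac1T\min\{e(x_k),\Delta/2\}+\frac{\Delta}{64T}.$$

*Step 3: conclusion.* Let $W$ count the indices $k<k^*$ with $e(x_k)>\Delta/2$. Summing up to the bounded stopping time $k^*$ gives
$$\mathbb E\Big[V_{k^*}+\frac{\Delta}{2T}W\Big]\le\frac{3\Delta}2+\frac{3\Delta}8\le2\Delta.$$
Hence $\Pr(k^*<24T)\le1/6$. Also $\mathbb EW\le4T$, so the candidate's index is among those counted by $W$ with probability at most $1/6$. Adding the probability of a replacement, the original run fails with probability at most $1/2$. $\square$

### C. The sampled step and the proof of Theorem V.1

We use the following consequence of the matrix Bernstein inequality [24, Theorem 6.1.1]. Let $Y$ be a centered random matrix with at most $d$ rows and $d$ columns. Suppose that $\|Y\|\le U$, and that $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ are at most $\sigma^2$. Then, with probability at least $1-2de^{-\ell}$, the average of $b$ independent copies of $Y$ has norm at most
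$$\sigma\sqrt{2\ell/b}+U\ell/b. \tag{8}$$

**Lemma A.4.** *If $C_1$ is sufficiently large, the subroutines in Algorithm 2 satisfy hypotheses (i) and (ii) of Lemma A.3.*

*Proof.* Here $\mu=1+a2^j$ and $\Delta=2^{-j}$, so $\mu\ge1$, $\Delta\le1$ and $\mu\Delta\ge a$. Put $\omega:=\lambda/\lambda_0\ge1$. From (3) and $T\ge10h^{2/7}$,
$$\lambda\ge\omega h^{4/7},\qquad(\lambda\rho)^2=\tfrac12\omega^2\mu\Delta T\ge\omega^2ah^{2/7},\qquad \frac{h\rho}{\lambda}\le\frac{2\sqrt2\,h}{T^{7/2}}\le10^{-3}. \tag{9}$$
Condition (6) gives $s\le100\omega$ in Lemma A.2.

*The gradient.* By (4) and (9), the estimate from one sampled round has mean square error at most
$$16000\,h\omega^{3/2}/b\le(16000/C_1)(\lambda\rho)^2\le(\lambda\rho/192)^2.$$
This proves (ii).

Each estimate has error at most $\lambda\rho/96$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the $\ell$ estimates have this property, except with probability $e^{-\ell/8}$. In that case $\hat g$ exists and lies within $\lambda\rho/48$ of one of them. Writing $\Psi=\Psi_{\lambda,y}$ and using the premise of (i), we obtain
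$$|\hat g-\nabla\Psi(p)|\le\lambda\rho/32,\qquad|\hat g|\le3\lambda\rho. \tag{10}$$
We condition on such a $\hat g$.

*The Hessian.* Let $B:=A+\lambda I=\nabla^2\Psi(p)$ and write $\hat H=B+Z$. The matrix $Z$ is independent of $\hat g$. It is the average of $b$ independent copies of $X:=E_i(p)-\mathbb E_iE_i(p)$, with $i$ uniform.

By (9), $\omega h^{2/3}\le\lambda h^{2/21}$ and $\sqrt\omega\le\lambda h^{-4/7}$. Thus (4) and (5) give
$$\|X\|\le40h^{3/7}\lambda,\qquad \mathbb EX^2\preceq Ch^{23/21}\sqrt\omega\,B\preceq Ch^{11/21}\lambda B. \tag{11}$$
We apply (8) three times. Since $B^{-1}\preceq I/\lambda$, (11) gives the following parameters.

| $Y$ | $U$ | $\sigma^2$ |
|---|---|---|
| $B^{-1/2}XB^{-1/2}$ | $40h^{3/7}$ | $Ch^{11/21}$ |
| $XB^{-1}\hat g$ | $40h^{3/7}\lvert\hat g\rvert$ | $Ch^{11/21}\lvert\hat g\rvert^2$ |
| $X/\lambda$ | $40h^{3/7}$ | $1600h^{6/7}$ |

We have $\ell/b\le h^{-5/7}/C_1$. So for large $C_1$, except with probability $6de^{-\ell}$,
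$$\|B^{-1/2}ZB^{-1/2}\|\le\frac12,\qquad|ZB^{-1}\hat g|\le\frac{h^{-2/21}}{200}|\hat g|,\qquad\|Z\|\le\frac{h^{1/14}\lambda}2. \tag{12}$$

*The step.* The first bound in (12) gives $\hat H\succeq\frac\lambda2I$. Hence $p^+:=p-\hat H^{-1}\hat g$ satisfies $|p^+-p|\le6\rho$. By Taylor's formula and (9),
$$\nabla\Psi(p^+)=\big(\nabla\Psi(p)-\hat g\big)+Z\hat H^{-1}\hat g+\eta,\qquad|\eta|\le18h\rho^2\le\lambda\rho/32.$$
For the middle term we use the identity $Z\hat H^{-1}=(I-Z\hat H^{-1})ZB^{-1}$. With (12) and $1/14<2/21$, it gives
$$|Z\hat H^{-1}\hat g|\le(1+h^{1/14})\,\frac{h^{-2/21}}{200}\,3\lambda\rho\le\lambda\rho/32.$$
Together with (10), this shows that $p^+$ is accurate.

Finally, $T=O(N^{2/7})$ and $\nu=O(\log2N)$. By the choice of $\ell$, the failure probability $e^{-\ell/8}+6de^{-\ell}$ is at most $1/(144T\nu)$. $\square$

**Lemma A.5.** *With probability at least $1-(J+1)2^{-\ell}$, Reduce returns a point $x^+$ with $|\nabla\Phi(x^+)|\le\bar g/16$. It always uses $\tilde O(h^{2/7})$ rounds and $\tilde O(N)$ evaluations.*

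*Proof.* Work in the rescaled units and put $G_{-1}:=\Phi$. We claim that, with the stated probability,
$$G_{j-1}(c_j)-\min G_{j-1}\le2^{-j},\qquad j=0,\dots,J+1. \tag{13}$$
The case $j=0$ follows from strong convexity. Since $G_j\ge G_{j-1}$ with equality at $c_j$, (13) implies $G_j(c_j)-\min G_j\le2^{-j}$. Lemmas A.3 and A.4 then give (13) for $j+1$, except with probability $2^{-\ell}$.

Assume (13). Let $u$ minimize $G_J$ and put $\Delta':=2^{-J-1}$. The function $G_J$ is $h$-strongly convex, because $a2^J\ge h$. Hence $|c_{J+1}-u|^2\le2\Delta'/h\le1$, and the exact Newton step satisfies
$$|x^+-u|\le\tfrac12|c_{J+1}-u|^2\le\tfrac12|c_{J+1}-u|.$$
Using $J\ge12$, it follows that
$$|\nabla G_J(x^+)|\le\tfrac h2|x^+-c_{J+1}|^2\le3\Delta',\qquad G_J(x^+)-\min G_J\le\tfrac12(3\Delta')^2\le\Delta'.$$

By (13), $\min G_j\le\min G_{j-1}+2^{-j}$. Therefore, for each $0\le j\le J$,
$$\min G_{j-1}+\frac{a2^j}2|x^+-c_j|^2\le G_J(x^+)\le\min G_{j-1}+2^{1-j}.$$
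This gives $a2^j|x^+-c_j|\le2\sqrt a$, and so
$$|\nabla\Phi(x^+)|\le3\Delta'+2(J+1)\sqrt a\le\tfrac1{16}.$$

As for the cost, $J=O(\log2h)$. There are $O(J\ell)$ full rounds and $O(J\ell^2T\nu)$ sampled rounds. Moreover $T=O(h^{2/7})$ and $Tb=\tilde O(h)$, with $h\le N$. $\square$

*Proof of Theorem V.1.* In each call to Halve made by Algorithm 3 we have $r\le2R$ and $\mu>\varepsilon/(2R^2)$. Hence $\kappa\le16K^{7/2}$, and
$$T=O(1+KN^{-2/7}),\qquad Th^{2/7}=O(K),\qquad\nu=O(\log2K).$$
For $\lambda\ge\lambda_0$ we also have $M(2\lambda\rho)/\lambda^2\le\kappa T^{-7/2}\le h\le N$, so Lemma A.5 applies to Correct. By the choice of $\ell$, it gives hypothesis (i) of Lemma A.3. Hypothesis (ii) holds because Grad is exact.

We verify the invariant
$$f(x)+\tfrac\mu2|x-x^o|^2\le f(x^*)+\mu R^2.$$
It holds after step 1, where Taylor's formula gives $f(x)\le f(x^*)+MR^3/3$. After $\mu$ is halved, the invariant gives $G(x)-\min G\le2\mu R^2$. Two successful calls to Halve reduce this gap to $\mu R^2/2$. Since $\min G\le f(x^*)+\mu R^2/2$, the invariant is restored. At termination it shows that $x$ is an $\varepsilon$-solution.

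Algorithm 3 makes $O(\log2K)$ calls to Halve, so the total failure probability is at most $\delta$. Each call uses $\tilde O(T)$ full rounds and $\tilde O(T)$ calls to Reduce. This amounts to $\tilde O(Th^{2/7})=\tilde O(K)$ rounds and $\tilde O(TN)=\tilde O(N+N^{5/7}K)$ evaluations. $\square$

### D. The upper bound in Theorem V.2

To carry out a round, the hub repeats its request in every slot until $n$ distinct nodes have replied. For a full round, $n=N$.

For a sampled round, the hub first draws $b$ independent uniform labels from $\{1,\dots,N\}$ and lets $n$ be the number of distinct labels. It replaces these, in order of appearance, by the first $n$ nodes to reply, breaking ties at random. By symmetry, those nodes form a uniform ordered tuple of distinct nodes, independent of the earlier rounds. The result is therefore an independent uniform sample of size $b$.

Suppose $n\le N/2$. In a block of $\lceil4n/(qN)\rceil$ slots, each node replies with probability at least $1-e^{-4n/N}\ge n/N$. A binomial variable with integer mean $n$ has median $n$, so each block completes the round with probability at least $1/2$.

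If $n>N/2$, the expected time until all the nodes reply is at most $1+(1+\log N)/q$. In both cases the expected duration of the round is
$$O\Big(1+\frac{n\log2N}{qN}\Big).$$

The number $n$ is at most the number of evaluations charged to the round. By Theorem V.1, the expected total time is
$$\tilde O\Big(K+\frac{N+N^{5/7}K}{qN}\Big)=\tilde O\big(K(1+q_c/q)\big).$$
Take $\delta=1/6$ and apply Markov's inequality at six times this bound. $\square$

### E. The lower bound in Theorem V.2

Translate so that $x^o=0$.

*Step 1: the term $1/q$.* Let $f_1(x)=\Lambda|x\pm Rv|^2$, with $v$ a fixed unit vector, a uniformly random sign and $\Lambda>N\varepsilon/R^2$. Let all the other costs vanish. The two signs have disjoint sets of $\varepsilon$-solutions, and the hub learns nothing about the sign before node 1 is in contact. The success probability after $t$ slots is thus at most $(1+qt)/2$. Hence
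$$t^*(q)\ge1/(3q). \tag{14}$$

*Step 2: a chain of costs.* We first build costs with $R=1$. Fix integers $m\ge1$ and $1\le n\le N/2$. Let $S_1,S_2,\dots$ alternate between two disjoint sets of $n$ nodes. Let $v_1,\dots,v_m$ be a uniformly random orthonormal family in $\mathbb R^d$.

Put $\alpha=m^{-1/2}$, $\zeta=\alpha/(4m)$, $\pi_0(x)=\alpha$ and $\pi_j(x)=\langle v_j,x\rangle$. Define the *links* $\psi_1,\dots,\psi_m$ and the preliminary costs by
$$\psi_j:=\tfrac16\big(|\pi_{j-1}-\pi_j|-\zeta\big)_+^3,\qquad\varphi_i:=\tfrac13\sum_{j\le m:\ i\in S_j}\psi_j.$$

No node holds consecutive links. The links of one node therefore depend on orthogonal linear forms of norm at most $\sqrt2$, so $\varphi_i$ is convex with a $1$-Lipschitz Hessian. All links vanish near the unit vector $x^*=\alpha\sum_jv_j$, which gives $0\le\varphi_i(x)\le|x-x^*|^3/6$.

If $|\pi_m(x)|\le\zeta/2$, then $\sum_j(|\pi_{j-1}(x)-\pi_j(x)|-\zeta)_+\ge\alpha/2$. Jensen's inequality then gives
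$$\frac1N\sum_i\varphi_i(x)\ge\frac{n}{144Nm^{7/2}}. \tag{15}$$

We now make distant queries uninformative. Let $\Gamma(x):=|x|^3-2$. Fix a smooth convex $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$, and set
$$f_i:=\varphi_i+\chi(\Gamma-\varphi_i).$$
The map $(t,t')\mapsto t+\chi(t'-t)$ is convex and nondecreasing in both arguments, so $f_i$ is convex. We have $f_i\ge\varphi_i$ everywhere, $f_i=\varphi_i$ for $|x|\le1$, and $f_i=\Gamma$ for $|x|\ge3$. In particular $\min f=f(x^*)=0$.

On $|x|\le4$, the functions $\varphi_i$, $\Gamma$ and their first two derivatives are bounded by absolute constants. It follows that $\nabla^2f_i$ is $C_2$-Lipschitz on $\mathbb R^d$ for an absolute constant $C_2$. The costs $(MR^3/C_2)f_i(x/R)$ then form an instance of (1).

By (15), there is an absolute $c_*\in(0,1)$ with the following property. If
$$m\le c_*(n/N)^{2/7}K, \tag{16}$$
then, in the units $R=1$, no point with $|\pi_m(x)|\le\zeta/2$ or $|x|>3$ is an $\varepsilon$-solution.

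*Step 3: the speed of discovery.* Let $k_0=0$. Set $k_t=k_{t-1}+1$ if some node of $S_{k_{t-1}+1}$ is in contact in slot $t$, and $k_t=k_{t-1}$ otherwise. This sequence depends only on the contacts, and $\mathbb Ek_t\le t\min\{1,nq\}$. For any horizon
$$\bar t\le\frac{m}{4\min\{1,nq\}}, \tag{17}$$
we thus have $k_{\bar t}<m$ with probability at least $3/4$. Fix such a contact pattern and the random seed of the algorithm.

A node's computations affect nobody else before its next contact. We may therefore postpone them to that slot, and drop those that no contact follows.

Define an *ideal run* as follows. For a node $i$ in contact in slot $t$, put $k=k_{t-1}+1$ if $i\in S_{k_{t-1}+1}$, and $k=k_{t-1}$ otherwise. In both cases $k\le k_t$ and $i\notin S_{k+1}$. We answer the node's queries with the function obtained from $f_i$ by deleting all links $j>k$, and we say that these queries have level $k$.

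By induction, a query of level $k$ in the ideal run depends only on $v_1,\dots,v_k$. The same holds for the output, to which we assign level $k_{\bar t}$.

Call a point $x$ of level $k$ *harmless* if $|x|>3$, or if $|\pi_j(x)|<\zeta/2$ for all $j>k$. A harmless query receives the true answer. In the first case both functions equal $\Gamma$ near $x$. In the second, the links $j\ge k+2$ vanish near $x$, and node $i$ does not hold link $k+1$. So if all the points of the ideal run are harmless, the real run coincides with it and the output is not an $\varepsilon$-solution.

Given $v_1,\dots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By the standard bound on spherical caps and a union bound, the probability that some point is not harmless is at most
$$2m(NQ\bar t+1)\exp\big(-(d-m)\zeta^2/72\big).$$
We have $\zeta^2=1/(16m^3)$, $m\le K$ and $\bar t\le K/q$. Under the assumption on $d$, this probability is at most $1/10$.

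The algorithm therefore fails on the random instance with probability at least $\frac34\cdot\frac9{10}>\frac13$. Hence it fails with probability more than $1/3$ on some fixed instance, and $t^*(q)$ exceeds the right side of (17).

*Step 4: conclusion.* Take the largest $m$ allowed by (16). The choice $n=\lfloor N/2\rfloor$ gives $t^*(q)\ge cK$. The choice $n=1$ gives $t^*(q)\ge cKN^{-2/7}/q$. If (16) allows no $m\ge1$, the corresponding bound already follows from (14), after decreasing $c$. Averaging the three bounds gives
$$t^*(q)\ge c\Big(K+\frac{1+KN^{-2/7}}q\Big)=cK(1+q_c/q).\qquad\square$$
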